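# Blind Machine Teaching: How Many Examples Erase an Unknown Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine teaching looks for the cheapest data that lead a given learner to a given model. One-shot teaching needs a single example for square, hinge and logistic loss alike, but that example is computed from the learner's initial parameter. In this paper, we ask what teaching costs when this parameter is never revealed. One fixed sequence of examples must then bring every initialization in a bounded region of $\mathbb R^n$, $n\ge2$, within $\epsilon$ of the target. The three losses now separate. Square loss needs $n$ examples, as is essentially known. We prove that hinge loss needs $n\log_2(1/\epsilon)+O(1)$ examples, while logistic loss needs $(n+o(1))\log_3\ln(1/\epsilon)$. The upper bounds use one distant coordinate of the learner as an intercept. The logistic lower bound holds for arbitrary examples and measures the information that a gradient step destroys at all resolutions simultaneously. For bounded examples and learning rate $\eta$, the doubly logarithmic cost is attainable exactly when the norm bound is at least $2/\sqrt\eta$.

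## 1. Introduction

Machine teaching [1, 2] designs training data for a learner whose algorithm is known, so that training ends at a model chosen in advance. For gradient-based learners, iterative teaching [3] reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ examples. The one-shot paradigm of Zhang, Cao, Chang and Tsang [4] goes further. It regards a gradient step as a mapping $\mathcal M(\theta,\mathcal D)$ of the parameter and the teaching set, and solves $\mathcal M(\theta^0,\mathcal D)=\theta^*$ for a singleton $\mathcal D$. Least square regression (LSR), support vector machine (SVM) and logistic regression (LR) learners then have the same cost.

However, this singleton is a multiple of $\theta^*-\theta^0$, so it is made for one learner. A teacher who records a lesson for an unseen audience cannot use it. Such a teacher needs to understand $\mathcal M$ in its other argument. Surjectivity in $\theta$ is considered in [4], but what matters here is the failure of injectivity: *how fast can a fixed sequence of singletons make different initializations indistinguishable?*

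We call this problem blind machine teaching and determine its cost, with the sharp leading constant, for the three learners of [4].

| Learner | Known $\theta^0=0$ [4] | Unknown $\theta^0$ |
|---|---|---|
| LSR | 1 | $n$ |
| SVM | 1 | $n\log_2(1/\epsilon)+O(1)$ |
| LR | 1 | $(n+o(1))\log_3\ln(1/\epsilon)$ |

The last entry is the main result. By a volume count, locating $\theta^0$ within $\epsilon$ takes at least $n\log_2(1/\epsilon)-O(1)$ yes/no answers. Teaching an LR learner without any feedback is therefore exponentially cheaper than locating it by such questions.

Our contributions are the following.

- We formulate blind teaching and show that it cannot be one-shot for LR learners, however large the teaching set is.
- We give a blind teaching strategy and prove that its leading constant is optimal for SVM and LR learners.
- We find a threshold for bounded examples. The LR cost is $\Theta(\log(1/\epsilon))$ for norm bounds below $2/\sqrt\eta$ and $\Theta(\log\log(1/\epsilon))$ from that value on.

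## 2. Related Works

We first review teaching with and without access to the learner, and then the sources of our techniques.

### 2.1. Machine teaching

The omniscient teachers of [3, 4], the optimal control approach [5] and omniscient label synthesis [6] all use the learner's parameter. Black-box teaching [7] replaces this knowledge by queries. Real-valued predictions reveal the parameter after $n$ queries, and $O(\log(1/\epsilon))$ examples follow. With sign feedback, the total cost proved there is polylogarithmic in $1/\epsilon$.

Classroom teaching [8] is closer to our problem. It gives common examples to $N$ observed square-loss learners, possibly with different learning rates, at cost $O(\min\{n,N\}\log(1/\epsilon))$. Dataset distillation [9] also seeks data that work across initializations, and shows that one step of linear regression needs $n$ examples to work from all of them. Our LSR entry is the sequential form of that observation, and we claim no novelty for it. We know of no earlier doubly logarithmic upper bound, or matching lower bound, for teaching without feedback.

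### 2.2. Convergence order and entropy

Removing uncertainty by actions alone is the idea of sensorless manipulation [10]. It is classical that an iteration converges cubically when its first two derivatives vanish at a fixed point [11]. Doubly logarithmic lower bounds are known for second-order optimization [12], where the obstacle is an unknown objective. Here the objective is chosen by the teacher, and the obstacle is the form of the update.

Measuring dimension by entropy after Gaussian smoothing [13] and averaging entropy over scales [14] are established ideas. Our lower bound combines them with a weight on the scales that charges every cubic contraction the same amount.

## 3. Preliminaries

### 3.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis, and $a_+=\max\{a,0\}$. The target $\theta^*\in\mathbb R^n$ is arbitrary. The initialization lies in a Borel set $\Theta_0$ of positive volume, contained in the ball of radius $R$ about the origin. Asymptotic statements refer to $\epsilon\to0$ with all other data fixed, unless another limit is specified.

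### 3.2. One-shot paradigm

As in [4], a teaching set $\mathcal D=\{(x_i,y_i)\}_{i=1}^k$, with repetitions allowed, produces the update

$$\mathcal M(\theta,\mathcal D)=\theta-\frac\eta k\sum_{i=1}^k\nabla_\theta\,\ell(\langle\theta,x_i\rangle,y_i).$$

The losses are $(f-y)^2$ for LSR, $(1-yf)_+$ for SVM and $\ln(1+e^{-yf})$ for LR. The hinge gradient is zero at the kink. The teacher is the *complete teacher* of [4]. It knows $\ell$ and $\eta>0$, and may use any $x\in\mathbb R^n$ with any label, real for LSR and $\pm1$ otherwise.

For SVM and LR, we measure parameters in units of $\sqrt\eta$ and represent an example by $z=\sqrt\eta\,yx$. Explicit bounds are stated in these units, and the change of units does not affect the asymptotic results. A singleton acts by

$$M_z(\theta)=\theta+g(\langle\theta,z\rangle)z,\qquad g_{\rm SVM}(v)=\mathbf 1\{v<1\},\qquad g_{\rm LR}(v)=\frac1{1+e^v}.$$

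If $z=\rho u$ with $\rho>0$ and $\|u\|=1$, then $M_z$ fixes the component orthogonal to $u$. It sends $s=\langle\theta,u\rangle$ to

$$\psi_\rho(s)=s+\rho g(\rho s).$$

For LR,

$$\psi_{2\kappa}(s)=\kappa+s-\kappa\tanh(\kappa s),\qquad \psi_{2\kappa}'(s)=1-\frac{\kappa^2}{\cosh^2(\kappa s)}.\tag{1}$$

We will also use

$$\cosh(a+b)\ge\cosh a\cosh b\qquad(a,b\ge0).\tag{2}$$

### 3.3. Information at a given resolution

Let $H$ denote differential entropy and $I$ mutual information, in nats. Besides the chain rule, we use these standard facts [15].

- Adding independent noise does not decrease entropy.
- Conditioning does not increase entropy, and conditioning on a variable with $N$ values decreases it by at most $\ln N$.
- For a random vector $Y\in\mathbb R^d$ and any point $a$, $H(Y)\le\frac d2\ln\left(2\pi e\,\mathbb E\|Y-a\|^2/d\right)$.

For a bounded random vector $\theta$ and an independent standard Gaussian vector $G$, the information in $\theta$ at resolution $e^{-\lambda}$ is

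$$V_\lambda(\theta)=I(\theta;\theta+e^{-\lambda}G)=H(\theta+e^{-\lambda}G)-H(e^{-\lambda}G).$$

## 4. Blind Teaching

We first define the cost and state the main theorem. We then develop the strategy and the information bound, and apply them to each loss. Finally, we vary the teacher's resources.

### 4.1. Blind paradigm

One might hope to keep a single iteration by enlarging the teaching set. For LR this fails whenever $\Theta_0$ has an interior point.

**Proposition 1.** *Suppose $\Theta_0$ contains $\{su:a\le s\le a+2d\}$, where $\|u\|=1$, $a\ge0$ and $d>0$. If one teaching set of any size takes every LR learner in $\Theta_0$ within $\epsilon$ of $\theta^*$ in one iteration, then $\epsilon\ge\frac d8\tanh^2(d/2)$.*

*Proof.* Let the examples be $z_1,\dots,z_k$, and put $\kappa_i=|\langle z_i,u\rangle|/2$. Let $\alpha_i$ and $\beta_i$ be the integrals of $\kappa_i^2/\cosh^2(\kappa_is)$ over $[a,a+d]$ and $[a+d,a+2d]$. The function $s\mapsto\langle\mathcal M(su,\mathcal D),u\rangle$ has derivative $1-\frac1k\sum_i\kappa_i^2/\cosh^2(\kappa_is)$, and its values on the segment differ by at most $2\epsilon$. Hence the averages of the $\alpha_i$ and of the $\beta_i$ are both within $2\epsilon$ of $d$.

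By (2),

$$\alpha_i-\beta_i\ge\alpha_i\tanh^2(\kappa_id)\ge(\alpha_i-d/4)\tanh^2(d/2).$$

The last step is clear for $\kappa_i\ge1/2$, and otherwise $\alpha_i\le d/4$. Averaging gives $4\epsilon\ge(3d/4-2\epsilon)\tanh^2(d/2)$, which implies the claim. ∎

We therefore keep the singletons of [4] and count how many are needed.

**Definition 2 (Blind teaching dimension).** A *lesson* is a fixed sequence of examples, presented one per iteration. The *blind teaching dimension* $\mathrm{BTD}(\epsilon)$ is the least length $T$ of a lesson for which $\|\theta^T-\theta^*\|\le\epsilon$ for every $\theta^0\in\Theta_0$.

**Theorem 3 (Blind teachability).** *For $n\ge2$ and all sufficiently small $\epsilon$:*

*(a) $\mathrm{BTD}_{\rm LSR}(\epsilon)=n$.*

*(b) $\mathrm{BTD}_{\rm SVM}(\epsilon)=n\log_2(1/\epsilon)+O(1)$.*

*(c) With $\Lambda=\ln(1/\epsilon)$,*

$$n\log_3\Lambda-2n\log_3\ln\Lambda-o(1)\le\mathrm{BTD}_{\rm LR}(\epsilon)\le n\log_3\Lambda+O(1).$$

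The proof is completed in Section 4.4.

### 4.2. Blind teaching strategy

Call the image of $\Theta_0$ under the examples presented so far the *cloud*. The teacher knows the cloud without observing the learner.

The map $\psi_\rho$ contracts strongly only at particular places, and each step moves the cloud away from them. Moving it back would waste examples. We instead send one coordinate far away and use it as an intercept, which lets us shift $\psi_\rho$ to wherever the cloud is.

**Definition 4 (Squeezing sequence).** Positive numbers $r_0,\dots,r_m$ form a *squeezing sequence* if, for each $j<m$, there are $\rho_j>0$ and $a_j\in\mathbb R$ such that $\psi_{\rho_j}([a_j-r_j,a_j+r_j])$ lies in an interval of radius strictly less than $r_{j+1}$.

**Theorem 5.** *Consider an SVM or LR learner with $n\ge2$. If there is a squeezing sequence with $r_0=3R+3$ and $r_m\le\epsilon/(2\sqrt n)$, then $\mathrm{BTD}(\epsilon)\le nm+4$.*

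*Proof.* The lesson depends on a large number $A$, but its length does not. Error terms in this proof refer to $A\to\infty$ and are uniform over the cloud $K$. Define

$$\omega_i=\limsup_{A\to\infty}\tfrac12\operatorname{diam}\{\theta_i:\theta\in K\}.$$

Say that $K$ is *anchored at $p$* if $K+Ae_p$ stays bounded. We use two kinds of steps.

*Translation.* For both losses, $0\le1-g(v)\le e^v$ when $v\le0$. Thus

$$\|M_z(\theta)-\theta-z\|\le\|z\|e^{\langle\theta,z\rangle}\qquad\text{if }\langle\theta,z\rangle\le0.\tag{3}$$

*Squeezing.* Suppose $K$ is anchored at $p$, that $i\ne p$, and that $\omega_i<r_j$. Choose $c$ so that the range of $\theta_i-c$ over $K$ has midpoint $a_j$. Then $c=O(1)$. Present

$$z=\rho_j\left(e_i+\frac cAe_p\right).\tag{4}$$

We have $\langle\theta,z\rangle=\rho_j(\theta_i-c+\nu)$, where $\nu=c(\theta_p+A)/A=O(1/A)$. The new $i$-th coordinate is therefore

$$\psi_{\rho_j}(\theta_i-c+\nu)+c-\nu.$$

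For large $A$, the argument lies in $[a_j-r_j,a_j+r_j]$, so afterwards $\omega_i<r_{j+1}$. Coordinate $p$ changes by $O(1/A)$ and the remaining coordinates do not change. The anchor and all other $\omega$'s are preserved.

The lesson has five stages.

1. Present $z=\rho e_1$ with $\rho=4R+4$. If $-R\le s<1/\rho$, then $g(\rho s)\ge1/4$, so $\psi_\rho(s)\ge1$. If $s\ge1/\rho$, then $\psi_\rho(s)\ge s$. The cloud now satisfies $1/\rho\le\theta_1\le5R+4$, and every $\omega_i<r_0$.
2. Present $z=-Ae_1$. By (3), this translates the cloud with error at most $Ae^{-A/\rho}$. The cloud is anchored at $1$.
3. Squeeze each of the coordinates $2,\dots,n$ exactly $m$ times.
4. Present $z=A(e_1-e_2)$. Since $\langle\theta,z\rangle=-A^2+O(A)$, this is a translation up to $o(1)$, and the cloud is anchored at $2$. Squeeze coordinate $1$ exactly $m$ times.
5. Choose a point $\bar\theta$ of the cloud and present $z=\theta^*-\bar\theta$. Again $\langle\theta,z\rangle=-A^2+O(A)$, so $M_z(\theta)=\theta^*+(\theta-\bar\theta)+o(1)$.

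The final error is at most $2\sqrt n\max_i\omega_i+o(1)$, and $\max_i\omega_i<r_m$. It is therefore below $\epsilon$ for large $A$. The lesson has $nm+4$ examples. ∎

### 4.3. Information destroyed by one example

We now prepare the LR lower bound. Volume alone cannot produce the factor $n$, since repeated contraction of one coordinate already makes the volume decay doubly exponentially. We need to express that an already thin direction has no information left to lose at coarse resolutions.

**Lemma 6.** *For LR and every $\rho>0$, there is $s_0\ge0$ such that*

$$|\psi_\rho'(s)|\ge\tfrac13\min\{1,\Delta(s)\}^2\quad\text{for all }s,\qquad\text{where }\Delta(s)=\big||s|-s_0\big|.$$

*Proof.* Put $\kappa=\rho/2$. If $\kappa\ge1$, define $s_0$ by $\cosh(\kappa s_0)=\kappa$. By (1) and (2), $\psi_\rho'(s)\ge\tanh^2(\kappa\Delta)$ for $|s|\ge s_0$, and $-\psi_\rho'(s)\ge\sinh^2(\kappa\Delta)$ for $|s|\le s_0$. Both bounds are at least $\tanh^2\Delta$.

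If $\kappa<1$, take $s_0=0$. Concavity gives $\tanh(\kappa\Delta)\ge\kappa\tanh\Delta$, so

$$\psi_\rho'(s)=1-\kappa^2+\kappa^2\tanh^2(\kappa\Delta)\ge(1-\kappa^2+\kappa^4)\tanh^2\Delta\ge\tfrac34\tanh^2\Delta.$$

Finally, $\tanh\Delta\ge\frac34\min\{1,\Delta\}$ and $27/64>1/3$. ∎

At distance about $e^{-b}$ from $\pm s_0$, a step contracts by a factor of at most about $e^{2b}$. Also, that region carries only about $(\lambda-b)_+$ nats at resolution $e^{-\lambda}$. This suggests the loss function

$$q(b,\lambda)=\min\{2b,(\lambda-b)_+\}.$$

**Lemma 7.** *For LR, let $\theta$ be a bounded random vector and $z$ any example. There is a random variable $b\in\{0,1,\dots,\infty\}$, not depending on $\lambda$, such that for every $\lambda\ge1$,*

$$V_\lambda(\theta)-V_\lambda(M_z(\theta))\le\mathbb E\,q(b,\lambda)+\ln\lambda+4.$$

*Proof.* The case $z=0$ is trivial. Write $z=\rho u$, $s=\langle\theta,u\rangle$ and $\delta=e^{-\lambda}$. Let $\theta_\perp$ be the component of $\theta$ in $u^\perp$. With independent standard Gaussians of the appropriate dimensions, set

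$$S=s+\delta G_1,\qquad S'=\psi_\rho(s)+\delta G_2,\qquad W=\theta_\perp+\delta G_3.$$

By rotation invariance, $V_\lambda(\theta)=I(\theta;S,W)$ and $V_\lambda(M_z(\theta))=I(\theta;S',W)$. Since $I(\theta;S,W)\le I(\theta;S,S',W)$, the chain rule gives

$$V_\lambda(\theta)-V_\lambda(M_z(\theta))\le I(\theta;S\mid S',W)\le H(S\mid S')-H(\delta G_1).\tag{5}$$

The right side is one-dimensional.

Take $\Delta$ from Lemma 6 and define $b=\lceil\ln(1/\Delta(s))\rceil_+$, with $b=\infty$ if $\Delta(s)=0$. Let $J$ record three things: whether $s\ge0$; whether $|s|\ge s_0$; and the value of $b$ if $b<\lambda$, or otherwise only the fact that $b\ge\lambda$. Then $J$ has at most $4(\lambda+2)\le12\lambda$ values. Each value confines $s$ to an interval on which $q=q(b,\lambda)$ is constant.

On each interval we estimate $s$ from $S'$.

- If $b<\lambda$, then $|\psi_\rho'|\ge e^{-2b}/3$ on the interval. The restriction of $\psi_\rho$ has a $3e^{2b}$-Lipschitz inverse, which extends to $\mathbb R$ with the same constant. Applying it to $S'$ gives error at most $3e^{2b}\delta|G_2|$.
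- If $1\le b<\lambda$, the interval has length at most $e^{1-b}\le3e^{\lambda-b}\delta$. A constant estimate has at most this error.
- The intervals with $b\ge\lambda$ have length at most $3\delta$, and we again use a constant estimate.

Choosing the better available estimate, we obtain $\hat s=\hat s(S',J)$ with

$$\mathbb E[(s-\hat s)^2\mid J]\le9e^{2q}\delta^2.$$

The noise $G_1$ is independent of $(s,S',J)$. Hence

$$H(S\mid S',J)\le H(S-\hat s\mid J)\le\mathbb E\,\tfrac12\ln\!\big(2\pi e\,\delta^2(1+9e^{2q})\big)\le H(\delta G_1)+\mathbb Eq+\tfrac12\ln10.$$

Removing the conditioning on $J$ costs at most $\ln(12\lambda)$. Since $\ln12+\frac12\ln10<4$, the claim follows from (5). ∎

A teacher can choose the resolutions at which a step destroys information by controlling $b$. The weight $\lambda^{-2}$ makes this choice irrelevant. For every $0<b<\infty$,

$$\int_0^\infty\frac{q(b,\lambda)}{\lambda^2}\,d\lambda=\int_b^{3b}\frac{\lambda-b}{\lambda^2}\,d\lambda+\int_{3b}^\infty\frac{2b}{\lambda^2}\,d\lambda=\ln3.\tag{6}$$

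The integral is zero for $b=0$ and for $b=\infty$.

**Theorem 8.** *Let $n\ge1$, $\Lambda=\ln(1/\epsilon)$ and $c_0=\big(\frac n2\ln(2\pi e)+\frac12-\ln\operatorname{vol}\Theta_0\big)_+$. For every $1\le L\le\Lambda$,*

$$\mathrm{BTD}_{\rm LR}(\epsilon)\ge\frac{n\ln(\Lambda/L)-c_0/L}{\ln3+(\ln L+5)/L}.$$

*Proof.* Apply a successful lesson of length $T$ to $\theta^0$ uniform on $\Theta_0$. Initially,

$$V_\lambda(\theta^0)\ge\ln\operatorname{vol}\Theta_0-\tfrac n2\ln(2\pi e)+n\lambda.$$

At the end, for $\lambda\le\Lambda$,

$$V_\lambda(\theta^T)\le\tfrac n2\ln\left(1+\epsilon^2e^{2\lambda}/n\right)\le\tfrac12.$$

Summing Lemma 7 over the lesson gives

$$n\lambda-c_0\le\sum_{t=0}^{T-1}\mathbb E\,q(b_t,\lambda)+T(\ln\lambda+4)\qquad(1\le\lambda\le\Lambda).$$

Multiply by $\lambda^{-2}$ and integrate over $[L,\Lambda]$. The variables $b_t$ do not depend on $\lambda$, so Tonelli's theorem and (6) yield

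$$n\ln\frac\Lambda L-\frac{c_0}L\le T\ln3+T\,\frac{\ln L+5}L.\qquad∎$$

**Remark 9.** The bound depends on $\Theta_0$ only through its volume. Teaching any fixed positive fraction of the initializations thus needs as many examples, to leading order, as teaching all of them.

### 4.4. Learner loss functions

We now prove the three parts of Theorem 3.

*Proof of (a), square loss.* The example $x=e_i/\sqrt{2\eta}$, $y=\langle\theta^*,x\rangle$ replaces $\theta_i$ by $\theta_i^*$, so $n$ examples teach exactly. With fewer examples, some unit vector $v$ is orthogonal to all inputs, and $\langle\theta,v\rangle$ never changes. Success then confines $\Theta_0$ to a slab of width $2\epsilon$. This forces $\operatorname{vol}\Theta_0\le2\epsilon(2R)^{n-1}$, which is false for small $\epsilon$. ∎

*Proof of (b), hinge loss.* A step cuts the cloud into two pieces and translates one of them, so it retains at least half of the volume. If $v_n$ is the volume of the unit ball, then

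$$\mathrm{BTD}_{\rm SVM}(\epsilon)\ge n\log_2(1/\epsilon)+\log_2(\operatorname{vol}\Theta_0/v_n).\tag{7}$$

Conversely, $\psi_r$ maps $[1/r-r,1/r+r]$ into $[1/r,1/r+r]$, which has radius $r/2$. Thus $r_j=\gamma^jr_0$ is a squeezing sequence for every $\gamma>1/2$. Let $m$ be the least integer with $2^{-m}r_0<\epsilon/(2\sqrt n)$, and take $\gamma$ close to $1/2$. Theorem 5 gives a lesson of length $nm+4=n\log_2(1/\epsilon)+O(1)$. ∎

*Proof of (c), logistic loss.* The lower bound is Theorem 8 with $L=(\ln\Lambda)^2$.

For the upper bound, we use intervals centred at zero. By (1), $\psi_{2\kappa}(s)-\kappa=s-\kappa\tanh(\kappa s)$ is odd, and it is convex on $[0,\infty)$. For $\kappa=r/2$, its values on $[0,r]$ lie between $-r/2$ and

$$r-\tfrac r2\tanh(r^2/2)\le\tfrac r2+re^{-r^2}<\tfrac r2+0.43.$$

So $r_{j+1}=r_j/2+0.43$ is an admissible squeezing step. After $\lceil\log_2r_0\rceil+3$ such steps, the radius is less than $1$.

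For $\kappa=1$, the function is $s-\tanh s$. It is increasing, and $r-\tanh r<r^3/3$ for $r>0$. So $r_{j+1}=r_j^3/3$ is also admissible. After $l+1$ further steps of this kind, the radius is at most $\exp(-3^l)$. Take $l=\lceil\log_3\ln(2\sqrt n/\epsilon)\rceil$. For $\epsilon\le1$, Theorem 5 gives

$$\mathrm{BTD}_{\rm LR}(\epsilon)\le n\left[\log_3\ln\frac{2\sqrt n}\epsilon+\log_2(R+1)+10\right].\qquad∎$$

The base $3$ comes from the inflection point of the sigmoid. A suitable example norm cancels the linear term of the update there, and the quadratic term vanishes by symmetry.

### 4.5. Other teachers

The lesson of Theorem 5 contains three very long examples. They are not needed for the doubly logarithmic rate.

**Theorem 10 (Bounded teacher).** *Let $n\ge1$, and restrict the examples for an LR learner to $\sqrt\eta\,\|x\|\le B$, where $B>0$ is fixed.*

*(a) If $B<2$, the blind teaching dimension is $\Theta(\log(1/\epsilon))$.*

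*(b) If $B\ge2$, it lies between $(n-o(1))\log_3\ln(1/\epsilon)$ and*

$$\big(n+\lceil2\sqrt n/B\rceil\big)\log_3\ln(1/\epsilon)+O(1).$$

*Proof.* If $B<2$, each $M_z$ is injective with Jacobian determinant at least $1-B^2/4$, by (1). Success requires $(1-B^2/4)^T\operatorname{vol}\Theta_0\le v_n\epsilon^n$, which is the lower bound in (a). The lower bound in (b) follows from Theorem 8.

For the upper bounds, put $\kappa=\min\{1,B/2\}$ and $\chi(s)=s-\kappa\tanh(\kappa s)$. By (1), $M_z$ is 1-Lipschitz whenever $\|z\|\le2$. We use three blocks of examples.

*Sweep.* Present $2\kappa e_1,\dots,2\kappa e_n$. Each coordinate becomes $\kappa+\chi(\theta_i)$. The ratio $\chi(s)/s$ lies in $[0,1)$ and increases with $|s|$. The ball of radius $r$ about $0$ therefore maps into the ball of radius $\chi(r)$ about $p=(\kappa,\dots,\kappa)$.

*Return.* The example $-\rho w/\|w\|$ moves a point $w\neq0$ in the direction of the origin by $\rho g(-\rho\|w\|)\ge\rho/2$. This distance is continuous in $\rho$ and vanishes at $\rho=0$. So for any $B'>0$, there are $\lceil2\kappa\sqrt n/B'\rceil$ examples of norm at most $B'$ that take $p$ exactly to $0$.

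*Delivery.* If $\theta^*\ne0$, the example $2\kappa\theta^*/\|\theta^*\|$ advances each point of the segment $[0,\theta^*]$ by at least $2\kappa g(2\kappa\|\theta^*\|)>0$. Repeating it and shortening the last example takes $0$ exactly to $\theta^*$. This block is 1-Lipschitz and has length $O(1)$.

A *round* is a sweep followed by a return. With $B'=2\kappa$, a round has $n+\lceil\sqrt n\rceil$ examples and reduces the radius about $0$ from $r$ to at most $\chi(r)$. After $j$ rounds the radius is at most $(\chi(R)/R)^jR$. Ending with a delivery proves (a).

For (b), we have $\kappa=1$. A round with $B'=B$ has $n+\lceil2\sqrt n/B\rceil$ examples. Its return block has some Lipschitz constant $C\ge1$ independent of $\epsilon$, so the round takes radius $r$ to at most $Cr^3$. First use $O(1)$ rounds with $B'=2$ to reach $\sqrt C\,r\le1/e$. After $j$ further rounds with $B'=B$, we have $\sqrt C\,r\le\exp(-3^j)$. A delivery completes the lesson. ∎

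In the opposite direction, unrestricted teaching sets trade examples for iterations.

**Proposition 11 (Batch teacher).** *For SVM and LR learners with $n\ge2$, four teaching sets suffice for blind teaching to any accuracy $\epsilon>0$. Their sizes depend on $\epsilon$.*

*Proof.* Use stages 1 and 2 of Theorem 5 to anchor the cloud at $1$. Fix $d>0$ and an integer $N$ with $Nd\ge R$. The third teaching set contains

$$kd\left(e_i+\frac{ld}Ae_1\right)\qquad(2\le i\le n,\ -N\le l\le N),$$

the example $kA(e_1-e_2)$, and enough zero examples to have size $k$. Take $k$ large and then $A$ large. By (3), the long example contributes the translation $A(e_1-e_2)+o(1)$. As in (4), the others change coordinate $1$ by $o(1)$ and add to coordinate $i\ge2$ the amount

$$d\sum_{l=-N}^Ng\big(kd(\theta_i-ld+O(1/A))\big).$$

At most one index has $|\theta_i-ld|<d/2$. For all other indices, the value of $g$ is uniformly as close as we wish to $\mathbf 1\{ld>\theta_i\}$. The amount added is therefore within $3d$ of $Nd-\theta_i$. The new cloud is anchored at $2$, with $\omega_i\le3d$ for $i\ge2$.

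The fourth set treats coordinate $1$ in the same way, with anchor $2$ and $N$ large enough to cover its range. Its long example is $k(\theta^*-\bar\theta)$, where $\bar\theta$ is a point of the cloud that the other terms of the update would produce. The final error is at most $6d\sqrt n+o(1)$. ∎

## 5. Numerical Illustration

The following values are evaluations of the proved bounds, not simulations. Let $n=100$, $\eta=1$ and $\|\theta^*\|\le1$, and let $\Theta_0$ be the unit ball.

For LR we use Theorem 10 with $B=2$. Each round has 110 examples, and the delivery is the one-shot example $z=2\theta^*$ of [4]. The radius is at most $1-\tanh1<0.24$ after one round, and each later round replaces $r$ by at most $r^3/3$. The last column is the lower bound (7), which applies to every SVM lesson.

| Rounds | LR examples used | Guaranteed error | SVM examples needed for this error |
|---|---|---|---|
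| 1 | 111 | $0.24$ | $\ge206$ |
| 2 | 221 | $4.7\times10^{-3}$ | $\ge774$ |
| 3 | 331 | $3.5\times10^{-8}$ | $\ge2477$ |
| 4 | 441 | $1.5\times10^{-23}$ | $\ge7582$ |

## 6. Conclusion

We have determined what the one-shot teacher's knowledge of the initialization is worth. Without it, the cost for square, hinge and logistic loss is asymptotically $n$, $n\log_2(1/\epsilon)$ and $n\log_3\ln(1/\epsilon)$, respectively. The doubly logarithmic order persists for bounded examples precisely when the norm bound is at least $2/\sqrt\eta$.

As in [4], the results assume an exactly known learning rate, exact arithmetic and freely chosen labels. We have not determined the leading LR constant for bounded examples or for $n=1$. Theorem 8 concerns singletons, and the least total number of examples with larger teaching sets remains open.
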